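\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\filt}{\mathscr{F}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\title[Noisy control systems sampled at stopping times]{Approximation of controlled dynamical systems with small noise and sampling at arbitrary stopping times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a sample-and-hold feedback system with Brownian noise of size $\eps$ on a fixed finite time interval. The drift is $C^2$, the diffusion coefficient is locally Lipschitz, and both grow at most linearly. Known fluctuation theorems for such systems require periodic or independent renewal sampling. We allow any non-accumulating sequence of stopping times, and show that sampling acts at first order only through the sum of the squared gaps. For every rule whose average sample age is at most $\delta/2$, the first-order approximation has pathwise error $O(\eps^2+\eps\sqrt\delta+\delta^{3/2})$ in every $L^p$. When $\eps^2\ll\delta\ll1$, we find the worst-case mean error over these rules, with its exact constant. Under a nondegeneracy condition, we give a necessary and sufficient condition for the rescaled fluctuations to converge in probability, and identify all the limits. For event-triggered sampling with a smooth threshold of size $\delta$, started away from equilibrium, we compute the effective drift and prove the error bound $O(\eps^2+\delta^2)$ for every ratio of $\delta$ to $\eps$.
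\end{abstract}
\maketitle

\section{Introduction}

A digital controller sees its plant only at a discrete set of times, and between these times it acts on old information. In the classical theory of sampled-data systems, the times come from a clock. In networked systems they often do not. Packets may arrive at random, the controller may schedule its next measurement from the present one, or a sensor may transmit only when the measured state has moved far enough \cite{AB,Tabuada}. If the plant is governed by a stochastic differential equation ({\sc sde}), the last two mechanisms make the sampling times depend on the noise.

When the noise is small and the sampling is fast, one would like to replace the hybrid system by the ideal closed-loop ordinary differential equation ({\sc ode}) and a simple correction. Dhama and Pahlajani \cite{DP} did this for a linear system with noise of size $\eps$ and sampling period $\delta$. If $\delta/\eps\to\cc\in[0,\infty)$, their main theorem states that the sampled state $X$ and the ideal trajectory $x$ satisfy
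\begin{equation}\label{E:DP}
\BE\Big[\sup_{0\le t\le T}|X_t-x(t)-\eps Z_t|\Big]\le C\eps\left(\sqrt\eps+|\delta/\eps-\cc|\right).
\end{equation}
Here $Z$ solves a linear {\sc sde} with an \textit{effective drift} proportional to $\cc$.

In the present work, we remove the assumption of periodicity and put no distributional assumption in its place. The samples are taken at arbitrary stopping times $\tau_k\nearrow\infty$, and the system may be nonlinear, subject to the regularity and growth conditions of Section \ref{S:Results}. The quantity which governs the fluctuations is $S_t=\sum_k(\tau_{k+1}\wedge t-\tau_k\wedge t)^2$. Our main estimate, Theorem \ref{T:main}, shows that \eqref{E:DP} holds in every $L^p$ and for every rule with $S_T\le\delta T$, once $|\delta/\eps-\cc|$ is replaced by the distance between $S_t/\eps$ and $\cc t$. The function $\cc t$ can also be replaced by any continuous increasing process. If the ideal held input never stops moving (condition \eqref{E:ND} below), then $(X-x)/\eps$ converges in probability exactly when $S/\eps$ does (Theorem \ref{T:iff}).

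In this generality the order $\eps^{3/2}$ is optimal when $\delta$ and $\eps$ are comparable. Theorem \ref{T:worst} gives the worst-case error, with its constant, whenever $\eps^2\ll\delta\ll1$. The extremal rules combine one long outage with samples taken at successive minima of a drifted component of the noise. Two natural classes of rules do better. If each sampling time is known when the previous sample is taken, and the gaps are at most $\delta$, the error is $O(\eps^2+\delta^2)$. The same bound holds for smooth threshold triggers of size $\delta$, started away from equilibrium (Theorem \ref{T:event}), although these rules do react to the noise between samples. Their effective drift depends on the direction of the ideal motion but not on its speed.

Several papers have continued \cite{DP}. For periodic sampling, \cite{DP2} treats nonlinear systems with state-dependent noise, with error $\eps(\eps+\sqrt\delta+|\delta/\eps-\cc|)$, \cite{Dhama} adds jumps, and \cite{DS} obtains bounds uniform in time under contractivity assumptions. The work closest to ours is that of Iyer and Kumar \cite{IK}. They sample at the points of a renewal process which is independent of the noise and whose gaps have a finite moment generating function, and they observe that the coefficient of the effective drift is the long-run mean age. Their error bound contains a term of order $\delta^{1/4}$, where $\delta$ is the scale of the gaps. In this setting, with $\delta$ comparable to $\eps$, Corollary \ref{C:renewal} shows that two moments suffice for convergence, and that four give the rate $\delta^{1/2}$ for the rescaled fluctuations. It also gives a non-Gaussian limit for heavy-tailed gaps. None of these papers allows the sampling times to depend on the state or the noise. We consider only Brownian noise and finite horizons, so our results do not contain those of \cite{Dhama,DS}.

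Mathematically, the problem is related to discretization on random grids. The process $S$ is the quadratic variation of time of \cite{MZ}, and also twice the integrated age of information of \cite{KYG}. That grids which depend on the noise can bias a discretization error is known for stochastic integrals \cite{Fukasawa} and for realized volatility \cite{LMRZZ}. The cancellation available for grids chosen in advance is the one behind the strong order one of the Euler scheme with additive noise \cite{KP}. Our treatment of threshold triggers is an instance of the perturbed test function method \cite{Kushner}; what is particular to it is a pair of explicit test functions which works for all ratios $\delta/\eps$.

Section \ref{S:Results} contains the model and the theorems, and Section \ref{S:Mean} treats the mean behavior. Fluctuations are analyzed for general rules in Section \ref{S:General}, for the worst rules in Section \ref{S:Worst}, and for event-triggered rules in Section \ref{S:Event}. Examples follow in Section \ref{S:Examples}, and closing comments in Section \ref{S:Conclusions}.

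\section{Problem Statement and Results}\label{S:Results}

Fix $T>0$, $x_0\in\BR^n$ and $\eta\in\BR^{n\times n}$. Throughout the paper, $f:\BR^n\times\BR^n\to\BR^n$ is of class $C^2$, $\sigma:\BR^n\to\BR^{n\times n}$ is locally Lipschitz, and both have at most linear growth. The first argument of $f(x,y)$ is the current state and the second is the held measurement. The ideal closed loop is
\[
\dot x(t)=f(x(t),x(t)),\qquad x(0)=x_0.
\]

Let $(W,V)$ be a $2n$-dimensional Brownian motion with respect to a filtration $\{\filt_t\}$ satisfying the usual conditions. A \textit{sampling rule} is a sequence of stopping times $0=\tau_0\le\tau_1\le\cdots\le\infty$ with $\tau_k\to\infty$ almost surely. Write $\pi(t)\triangleq\max\{\tau_k:\tau_k\le t\}$, and let $a(t)\triangleq t-\pi(t)$ be the age of the sample in use. For $\eps\in(0,1]$, the state $X$ and the measurement $Y$ satisfy
\begin{equation}\label{E:sde}
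X_t=x_0+\int_0^tf(X_s,Y_{\pi(s)})\,ds+\eps\int_0^t\sigma(X_s)\,dW_s,\qquad Y_t\triangleq X_t+\eps\eta V_t.
\end{equation}
Solving on one sampling interval after another gives a unique strong solution. The model of \cite{DP} is the case $f(x,y)=Ax-BKy$, $\sigma=\eta=I$, $\tau_k=k\delta$, with $A$ invertible. The model of \cite{DP2} is also included.

For a path $y$ we put $\|y\|\triangleq\sup_{0\le t\le T}|y_t|$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and for a process $\|y\|_p$ means the $L^p$ norm of $\|y\|$. Constants $C$ may depend on $f,\sigma,\eta,x_0,T,p$, but \textit{never on $\eps$, $\delta$ or the sampling rule}, except where stated. The symbol $O(\xi)$ stands for a quantity bounded in norm by $C\xi$.

Set $\Delta_k(t)\triangleq\tau_{k+1}\wedge t-\tau_k\wedge t$ and
\[
S_t\triangleq\sum_k\Delta_k(t)^2=2\int_0^ta(s)\,ds,\qquad U\triangleq\sum_k\Delta_k(T)^3=3\int_0^Ta(s)^2\,ds.
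\]
The process $S$ is continuous, adapted and nondecreasing, and
\begin{equation}\label{E:SU}
\max_k\Delta_k(T)\le\sqrt{S_T}\le T,\qquad S_T^2/T\le U\le S_T^{3/2}.
\end{equation}
Let $\cP_\delta$ be the class of rules with $S_T\le\delta T$ almost surely, that is, with average age at most $\delta/2$. It contains every rule with gaps at most $\delta$, and also rules with gaps of order $\sqrt\delta$.

To linearize along $x$, put
\[
A(t)\triangleq D_xf(x(t),x(t)),\qquad H(t)\triangleq-D_yf(x(t),x(t)),\qquad F(t)\triangleq A(t)-H(t),
\]
and let $\Phi(t,s)$ be the transition matrix of $\dot z=F(t)z$. In the linear model, $H=BK$ and $F=A-BK$. The converse statements below, and only these, use the condition
\begin{equation}\label{E:ND}
H(t)\dot x(t)\ne0\qquad\text{for all }t\in[0,T].
\end{equation}
In the linear model, it says that the ideal input $-BKx(t)$ has nonzero derivative.

Our first result concerns the mean behavior.

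\begin{thm}\label{T:mean}
For every $\eps\in(0,1]$ and every sampling rule, there is a random variable $\Xi$, with $\|\Xi\|_p\le C$ for each $p\ge1$, such that
\[
\|X-x\|\le C(S_T+\eps\Xi).
\]
If \eqref{E:ND} holds, then also $S_T\le C(\|X-x\|+\eps\Xi)$.
\end{thm}

Turning to fluctuations, let $G$ be the Gaussian process which solves
\[
G_t=\int_0^t\left[F(s)G_s-H(s)\eta V_s\right]ds+\int_0^t\sigma(x(s))\,dW_s.
\]
For a right-continuous path $L$ of finite variation with $L_0=0$, define
\[
\cD[L]_t\triangleq\frac12\int_0^t\Phi(t,s)H(s)\dot x(s)\,dL_s,\qquad Z^L\triangleq G+\cD[L].
\]
Thus $Z^L$ solves the equation for $G$ with the added effective drift $\frac12\int_0^tH\dot x\,dL$. Writing $\id(t)=t$, the process $Z$ in \eqref{E:DP} is $Z^{\cc\,\id}$. Integration by parts gives $\|\cD[L]\|\le C\|L\|$. The remainder of the first-order expansion is
\[
R\triangleq X-x-\eps G-\cD[S].
\]
We call a rule \textit{scheduled} if $\tau_{k+1}$ is $\filt_{\tau_k}$-measurable for each $k$. Deterministic, $\filt_0$-measurable and self-triggered rules are of this kind. The following is our main estimate.

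\begin{thm}\label{T:main}
For every $p\ge1$, $\eps\in(0,1]$ and every sampling rule,
\begin{equation}\label{E:main}
\|R\|_p\le C\left(\eps^2+\eps\|S_T\|_p^{1/2}+\|U\|_p\right).
\end{equation}
In particular, for every rule in $\cP_\delta$ and every continuous nondecreasing process $L$ with $L_0=0$,
\begin{equation}\label{E:main2}
\|X-x-\eps Z^L\|_p\le C\left(\eps^2+\eps\sqrt\delta+\delta^{3/2}+\|S-\eps L\|_p\right).
\end{equation}
For scheduled rules, the middle term in \eqref{E:main} can be omitted.
\end{thm}

\begin{rmk}
Periodic sampling is scheduled, with $|S_t-\delta t|\le\delta^2/4$ and $U\le T\delta^2$. Hence
\[
\|X-x-\eps G-\delta\cD[\id]\|_p\le C(\eps^2+\delta^2).
\]
This covers the three regimes $\delta\ll\eps$, $\delta\asymp\eps$ and $\delta\gg\eps$ of \cite{DP} together, and replaces $\sqrt\eps$ in \eqref{E:DP} by $\eps$. Invertibility of $A$ is not needed.
\end{rmk}

For general rules, the terms $\eps\sqrt\delta$ and $\delta^{3/2}$ do occur. To describe their exact size, define
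\begin{align*}
\Gamma_t&\triangleq\int_0^t\Phi(t,s)H(s)\left[\sigma\sigma^\top(x(s))+\eta\eta^\top\right]H(s)^\top\Phi(t,s)^\top ds,\\
q(s)&\triangleq H(s)\left(H(s)-\tfrac12A(s)\right)\dot x(s)+\tfrac12D^2_{yy}f(x(s),x(s))[\dot x(s),\dot x(s)].
\end{align*}
For $|v|=1$, let $\gamma(t,v)\triangleq(v^\top\Gamma_tv)^{1/2}$ and $\beta(t,v)\triangleq\max_{0\le s\le t}|v\cdot\Phi(t,s)q(s)|$, and set
\[
\Psi(\eps,b)\triangleq\max_{0\le t\le T,\ |v|=1,\ 0\le\theta\le1}\left\{\eps\sqrt{(1-\theta)b}\;\gamma(t,v)+\tfrac13(\theta b)^{3/2}\beta(t,v)\right\}.
\]

\begin{thm}\label{T:worst}
If $\delta\to0$ and $\eps^2/\delta\to0$, then
\[
\sup_{\cP_\delta}\BE\|R\|=\Psi(\eps,\delta T)+o\big(\eps\sqrt\delta+\delta^{3/2}\big).
\]
In particular, if $\delta/\eps\to\cc\in(0,\infty)$, then $\eps^{-3/2}\sup_{\cP_\delta}\BE\|R\|\to\Psi(1,\cc T)$. This limit is positive whenever $\Gamma_T\neq0$, which for the model of \cite{DP} means $BK\ne0$.
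\end{thm}

The next theorem identifies the families of rules for which there is a fluctuation limit. Convergence of processes is understood to be uniform on $[0,T]$, in probability, as $\eps\searrow0$.

\begin{thm}\label{T:iff}
Let a sampling rule be given for each $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] If $S/\eps$ converges to $L$, then $(X-x)/\eps$ converges to $Z^L$.
\item[(ii)] Assume \eqref{E:ND}. Then $\|X-x\|/\eps$ is bounded in probability if and only if $S_T/\eps$ is, and $(X-x)/\eps$ converges if and only if $S/\eps$ does.
\end{enumerate}
Moreover, every continuous, adapted, nondecreasing $L$ with $L_0=0$ is the limit of $S/\eps$ for some family of rules.
\end{thm}

Finally, we consider event-triggered sampling, where $S$ is not known beforehand. Let $\nn:\BR^n\to[0,\infty)$ be positively homogeneous of degree one, and positive and $C^3$ away from the origin. Let $h:\BR^n\to\BR$ be $C^2$ and bounded together with its first two derivatives, with $\inf h>0$. Define
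\begin{equation}\label{E:trigger}
\tau_{k+1}\triangleq\inf\left\{t>\tau_k:\nn(Y_t-Y_{\tau_k})\ge\delta h(Y_t)\right\}.
\end{equation}
The choice $\nn=|\cdot|$, $h=1$ is send-on-delta sampling. Ellipsoidal and asymmetric triggers are allowed as well.

\begin{thm}\label{T:event}
Assume $f(x_0,x_0)\ne0$. For all $\eps,\delta\in(0,1]$, \eqref{E:trigger} defines a sampling rule, and for every $p\ge1$,
\[
\|X-x-\eps G-\delta\cD[L]\|_p\le C(\eps^2+\delta^2),\qquad\text{where}\quad L_t\triangleq\int_0^t\frac{h(x(s))}{\nn(\dot x(s))}\,ds.
\]
Here $C$ depends also on $\nn$ and $h$.
\end{thm}

\begin{rmk}
No relation between $\eps$ and $\delta$ is assumed. The estimate covers $\delta\gg\eps^2$, where the drift carries the measurement to the threshold, and $\delta\ll\eps^2$, where the noise does. If $\delta=\cc\eps$, the effective drift for send-on-delta sampling is $\frac{\cc}{2}H\dot x/|\dot x|$, in place of the periodic value $\frac{\cc}{2}H\dot x$.
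\end{rmk}

We record three elementary facts for later use. First, by smoothness on compact sets and linear growth at infinity, for $z_0\in x([0,T])^2$ and \textit{all} $z\in\BR^{2n}$,
\begin{equation}\label{E:taylor}
|f(z)-f(z_0)|\le C|z-z_0|,\qquad|f(z)-f(z_0)-Df(z_0)(z-z_0)|\le C|z-z_0|^2.
\end{equation}
Likewise $|\sigma(y)-\sigma(x(t))|\le C|y-x(t)|$ for all $y$. Second, since $\pi(s)\le s$, linear growth, the Burkholder--Davis--Gundy ({\sc bdg}) inequality \cite{KS} and Gronwall's inequality give $\|X\|_p\le C$ for every rule. Third, if $P$ is a fixed $C^1$ matrix function and $y$ is a continuous semimartingale, integration by parts gives
\begin{equation}\label{E:ibp}
\left|\int_{t_1}^{t_2}P(s)\,dy_s\right|\le C\|y\|,\qquad0\le t_1\le t_2\le T.
\end{equation}
This applies to kernels containing $\Phi(t,s)=\Phi(t,0)\Phi(0,s)$, and to $H$ and $\dot x$, which are $C^1$.

\section{Limiting Mean Behavior}\label{S:Mean}

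From now on we write
\[
E\triangleq X-x,\qquad N_t\triangleq\int_0^t\sigma(X_s)\,dW_s,\qquad\Xi\triangleq\|V\|+\|N\|,\qquad\rho\triangleq\|E\|+\eps\|V\|.
\]

\begin{proof}[Proof of Theorem \ref{T:mean}]
The bound $\|\Xi\|_p\le C$ follows from {\sc bdg} and $\|X\|_p\le C$. Put $I_t\triangleq\int_0^t[f(x(s),x(\pi(s)))-\dot x(s)]\,ds$. Then
\[
E_t=I_t+\int_0^t\left[f(X_s,Y_{\pi(s)})-f(x(s),x(\pi(s)))\right]ds+\eps N_t.
\]
By \eqref{E:taylor}, the integrand is $O(\sup_{u\le s}|E_u|+\eps\|V\|)$. Gronwall's inequality and the triangle inequality give, respectively,
\[
\|E\|\le C(\|I\|+\eps\Xi),\qquad\|I\|\le C(\|E\|+\eps\Xi).
\]
Since $\dot I_s=H(s)\dot x(s)a(s)+O(a(s)^2)$ and $a\le T$, we have $\|I\|\le CS_T$. This proves the first claim.

Assume \eqref{E:ND}; it remains to show $S_T\le C\|I\|$. The function $g\triangleq H\dot x/|H\dot x|^2$ is $C^1$, and $g\cdot\dot I=a+O(a^2)$. Hence there is a constant $\ell_0>0$ such that $g\cdot\dot I\ge a/2$ wherever $a\le\ell_0$. If every $\Delta_k(T)$ is at most $\ell_0$, integrate over $[0,T]$ and use \eqref{E:ibp} to get $S_T/4\le C\|I\|$. Otherwise, integrate over the first $\ell_0$ units of a longer gap. This gives $\ell_0^2/4\le C\|I\|$, which suffices because $S_T\le T^2$.
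\end{proof}

\section{Analysis of fluctuations: general sampling rules}\label{S:General}

This section proves Theorems \ref{T:main} and \ref{T:iff}. The key step is Proposition \ref{P:key}, which isolates the two leading terms of $R$. We state it first, then establish three lemmas, and then give the proofs of the proposition and the theorems.

Define the Gaussian martingales
\[
M_t\triangleq\int_0^t\sigma(x(s))\,dW_s+\eta V_t,\qquad m_t\triangleq\int_0^t\Phi(0,s)H(s)\,dM_s.
\]
They depend neither on $\eps$ nor on the rule. The matrix bracket $\langle m\rangle$ is deterministic with bounded derivative, and $\Gamma_t=\Phi(t,0)\langle m\rangle_t\Phi(t,0)^\top$. With $\Delta_km(t)\triangleq m_{\tau_{k+1}\wedge t}-m_{\tau_k\wedge t}$, put
\[
J_t\triangleq\sum_k\Delta_k(t)\,\Delta_km(t),\qquad\bar R_t\triangleq\eps\Phi(t,0)J_t+\int_0^t\Phi(t,s)q(s)a(s)^2\,ds.
\]
Below, $\omega:[0,T]\to[0,\infty)$ is a bounded nondecreasing function with $\omega(0+)=0$, which depends only on $f$, $x_0$ and $T$.

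\begin{pro}\label{P:key}
For every $p\ge1$, $\eps\in(0,1]$ and every sampling rule,
\[
\|R-\bar R\|_p\le C\left(\eps^2+\eps\|U\|_p^{1/2}+\|S_T^2\|_p+\big\|U\omega(\sqrt{S_T})\big\|_p\right).
\]
\end{pro}

We begin with the linearization. Let $e_s\triangleq Y_s-Y_{\pi(s)}$ be the hold error, and set
\[
N'_t\triangleq\int_0^t[\sigma(X_s)-\sigma(x(s))]\,dW_s,\qquad r_s\triangleq f(X_s,Y_{\pi(s)})-\dot x(s)-A(s)E_s+H(s)(Y_{\pi(s)}-x(s)).
\]

\begin{lem}\label{L:linear}
We have $|r_s|\le C(\rho^2+|e_s|^2)$, $\|N'\|_p\le C\|E\|_p$, and
\[
E_t-\eps G_t=\int_0^t\Phi(t,s)\left[H(s)e_s+r_s\right]ds+O(\eps\|N'\|).
\]
\end{lem}

\begin{proof}
Note that $Y_{\pi(s)}-x(s)=E_s+\eps\eta V_s-e_s$. The first bound now follows from \eqref{E:taylor}, and the second from {\sc bdg}. The same identity gives
\[
d(E-\eps G)=\left[F(E-\eps G)+He+r\right]dt+\eps\,dN'.
\]
Apply variation of constants, and estimate the integral against $N'$ by \eqref{E:ibp}.
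\end{proof}

\begin{lem}\label{L:expand}
With $A,H,\dot x,q,a$ evaluated at $s\in[0,T]$,
\[
He_s+r_s=H\dot x\,a+\eps H(M_s-M_{\pi(s)})+q\,a^2+O\left(\rho^2+\rho a+\eps\|N'\|+a^2\omega(a)\right).
\]
\end{lem}

\begin{proof}
For $\pi(s)\le u\le s$, \eqref{E:taylor} gives
\[
f(X_u,Y_{\pi(s)})=f(x(u),x(\pi(s)))+O(\rho)=\dot x-A\dot x\,(s-u)+H\dot x\,a+O(a^2+\rho).
\]
Integrate in $u$ and use $N+\eta V=M+N'$ to obtain
\begin{equation}\label{E:e}
e_s=\dot x\,a+\left(H-\tfrac12A\right)\dot x\,a^2+\eps(M_s-M_{\pi(s)})+O(a^3+\rho a+\eps\|N'\|).
\end{equation}
Next let $z=(X_s,Y_{\pi(s)})$, $z_0=(x(s),x(s))$ and $z_1=(x(s),x(\pi(s)))$. Then
\begin{multline*}
r_s=\left[f(z_1)-f(z_0)-Df(z_0)(z_1-z_0)\right]+\left[f(z)-f(z_1)-Df(z_1)(z-z_1)\right]\\
+\left(Df(z_1)-Df(z_0)\right)(z-z_1).
\end{multline*}
We have $z_1-z_0=(0,-\dot x\,a+O(a^2))$, and $D^2f$ is uniformly continuous on compact sets. So the first bracket is $\frac12D^2_{yy}f(z_0)[\dot x,\dot x]a^2+O(a^2\omega(a))$, where we may take $\omega(a)\ge a$. Since $z-z_1=O(\rho)$, the other two terms are $O(\rho^2)$ and $O(\rho a)$. Adding $H$ times \eqref{E:e} finishes the proof.
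\end{proof}

Let $\cH$ be the $\frac13$-H\"older constant of $m$ on $[0,T]$. It has moments of all orders by Kolmogorov's criterion. Let $Q_t\triangleq\sum_k\Delta_km(t)\,\Delta_km(t)^\top$.

\begin{lem}\label{L:noise}
For every sampling rule,
\begin{equation}\label{E:noise}
\int_0^t\Phi(0,s)H(s)(M_s-M_{\pi(s)})\,ds=J_t-\int_0^ta(s)\,dm_s+O(S_T\|M\|).
\end{equation}
Moreover $\|Q\|_p\le C$, and if $S_T\le b$ almost surely, then $\|Q-\langle m\rangle\|_p\le Cb^{1/6}$.
\end{lem}

\begin{proof}
Since $\Phi(0,\cdot)H$ is $C^1$, integration by parts on $[\pi(s),s]$ gives
\[
m_s-m_{\pi(s)}=\Phi(0,s)H(s)(M_s-M_{\pi(s)})+O(a(s)\|M\|).
\]
On $[\tau_k,\tau_{k+1}]$ we have $d[(s-\tau_k)(m_s-m_{\tau_k})]=(m_s-m_{\tau_k})\,ds+(s-\tau_k)\,dm_s$. Summing over $k$ proves \eqref{E:noise}.

By It\^o's formula on each interval, $Q_t-\langle m\rangle_t$ is the sum of $\int_0^t(m_s-m_{\pi(s)})\,dm_s^\top$ and its transpose. The integrand is bounded by $\cH S_T^{1/6}$, by \eqref{E:SU}. Hence {\sc bdg} gives $\|Q-\langle m\rangle\|_p\le C\|\cH S_T^{1/6}\|_p$. Both remaining claims follow, since $S_T\le T^2$ always.
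\end{proof}

\begin{proof}[Proof of Proposition \ref{P:key}]
Insert Lemma \ref{L:expand} in Lemma \ref{L:linear}. Because $dS=2a\,ds$, the term $H\dot x\,a$ contributes exactly $\cD[S]$. Using \eqref{E:noise} and $a\le\sqrt{S_T}$, we get
\[
\|R-\bar R\|\le C\left(\rho^2+\rho S_T+\eps\|N'\|+\eps S_T\|M\|+U\omega(\sqrt{S_T})+\eps\Big\|\int_0^\cdot a\,dm\Big\|\right).
\]
Theorem \ref{T:mean} gives $\rho\le C(S_T+\eps\Xi)$, and with Lemma \ref{L:linear} it gives $\|N'\|_p\le C(\eps+\|S_T\|_p)$. So the first four terms have $L^p$ norm at most $C(\eps^2+\|S_T^2\|_p)$. By {\sc bdg}, the last term has norm at most $C\eps\|U^{1/2}\|_p\le C\eps\|U\|_p^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The integral in $\bar R$ is $O(U)$. Proposition \ref{P:key} and \eqref{E:SU} therefore yield
\[
\|R\|_p\le C\left(\eps^2+\|U\|_p+\eps\|J\|_p\right).
\]
By the Cauchy--Schwarz inequality, $|J_t|^2\le S_t\operatorname{tr}Q_t$. Lemma \ref{L:noise} then gives $\|J\|_p\le C\|S_T\|_p^{1/2}$, which proves \eqref{E:main}. For \eqref{E:main2}, use $U\le(\delta T)^{3/2}$ and $X-x-\eps Z^L=R+\cD[S-\eps L]$.

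If the rule is scheduled, the process $\sum_k\Delta_k(T)\mathbf 1_{(\tau_k,\tau_{k+1}]}$ is predictable. Its integral against $m$ is the martingale $\tilde J_t=\sum_k\Delta_k(T)\,\Delta_km(t)$, whose bracket is $O(U)$. For $t\le T$, the vector $J_t$ is a convex combination of $\tilde J_{\pi(t)}$ and $\tilde J_t$, because $\Delta_k(t)\le\Delta_k(T)$, with equality for completed intervals. Thus
\[
\eps\|J\|_p\le\eps\|\tilde J\|_p\le C\eps\|U\|_p^{1/2}\le C(\eps^2+\|U\|_p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:iff}]
We first show that
\begin{equation}\label{E:local}
\text{if $S_T/\eps$ is bounded in probability, then $\|R\|/\eps\to0$ in probability.}
\end{equation}
Fix $\kappa>0$. Modify the rule by sampling at the first time $S$ reaches $\kappa\eps$, and with period $\eps$ from then on. The new rule has $S_T\le(\kappa+T)\eps$, so its remainder has mean $o(\eps)$ by Theorem \ref{T:main}. By pathwise uniqueness, the two remainders agree on the event that the original $S_T$ is less than $\kappa\eps$. Let $\eps\to0$ and then $\kappa\to\infty$ to get \eqref{E:local}. Part (i) follows, since
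\begin{equation}\label{E:decomp}
(X-x)/\eps=G+\cD[S/\eps]+R/\eps.
\end{equation}

The first claim in (ii) follows from Theorem \ref{T:mean}. Suppose $(X-x)/\eps$ converges. Then $S_T/\eps$ is bounded in probability, so $\cD[S/\eps]$ converges by \eqref{E:local} and \eqref{E:decomp}. If $L$ is continuous and of finite variation, with $L_0=0$ and $D=\cD[L]$, then
\[
L_t=2\int_0^tg(s)\cdot\left(dD_s-F(s)D_s\,ds\right),\qquad g=H\dot x/|H\dot x|^2.
\]
Hence $\|L\|\le C\|\cD[L]\|$ by \eqref{E:ibp}. Applied to differences, this shows that $S/\eps$ is Cauchy in probability, so it converges.

For the last assertion, fix an integer $j$ and put $t_i=iT/j$. Let $l_i=1/j+(j/T)(L_{t_i}-L_{t_{i-1}})$, with $L_{t_{-1}}=0$. On $[t_i,t_{i+1})$, sample at $t_i$ and then with the $\filt_{t_i}$-measurable period $\eps l_i$. As $\eps\to0$, $S/\eps$ converges uniformly to the piecewise linear path $L^j$ with slopes $l_i$. As $j\to\infty$, $L^j\to L$ uniformly. It suffices to let $j=j(\eps)$ tend to infinity slowly enough.
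\end{proof}

\section{Analysis of fluctuations: the worst case}\label{S:Worst}

We now prove Theorem \ref{T:worst}. Write $b=\delta T$. A rule can spend the budget $S_T\le b$ on many short gaps, which feed the term $J$, or on a long gap, which feeds the term in $a^2$. Lemma \ref{L:upper} shows that to leading order the same gap cannot feed both, and Lemma \ref{L:lower} shows that every division of the budget can be used fully.

\begin{lem}\label{L:upper}
If $S_T\le b\le1$ almost surely, then $\BE\|\bar R\|\le\Psi(\eps,b)+C(\eps b^{5/9}+b^{5/3})$.
\end{lem}

\begin{proof}
We argue pathwise. Fix $t\le T$ and $|v|=1$, put $w=\Phi(t,0)^\top v$, and drop $t$ from the increments. Call $k$ \textit{long} if $\Delta_k>b^{2/3}$, and \textit{short} otherwise. Define $\theta\in[0,1]$ by $\sum_{\rm long}\Delta_k^2=\theta b$. Then
\begin{align*}
\sum_{\rm long}\Delta_k|\Delta_km|&\le\cH\sum_{\rm long}\Delta_k^{4/3}\le\cH b^{-4/9}\sum_{\rm long}\Delta_k^2\le\cH b^{5/9},\\
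\sum_{\rm short}\Delta_k\,w\cdot\Delta_km&\le\sqrt{(1-\theta)b}\,\sqrt{w^\top Q_tw}\le\sqrt{(1-\theta)b}\;\gamma(t,v)+C\sqrt b\,\|Q-\langle m\rangle\|^{1/2},\\
v\cdot\int_0^t\Phi(t,s)q(s)a(s)^2ds&\le\tfrac13\beta(t,v)\sum_k\Delta_k^3\le\tfrac13\beta(t,v)\left((\theta b)^{3/2}+b^{5/3}\right).
\end{align*}
Consequently
\[
v\cdot\bar R_t\le\Psi(\eps,b)+C\left(\eps\cH b^{5/9}+\eps\sqrt b\,\|Q-\langle m\rangle\|^{1/2}+b^{5/3}\right).
\]
The right side does not depend on $t$ or $v$. Take the supremum and then the expectation. By Lemma \ref{L:noise}, the term containing $Q$ contributes at most $C\eps b^{7/12}\le C\eps b^{5/9}$.
\end{proof}

\begin{lem}\label{L:lower}
Fix $0\le s_*<t\le T$, $|v|=1$, $\theta\in[0,1)$ and $\mu>0$ such that $\gamma^2/\mu^2+\theta<1$, where $\gamma=\gamma(t,v)$. For small $b$ there are rules, not depending on $\eps$, with $S_T\le b$ almost surely, such that as $b\to0$, in probability,
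\[
b^{-1/2}\,v\cdot\Phi(t,0)J_t\to\frac{\gamma^2}{\mu},\qquad b^{-3/2}\int_0^t\Phi(t,s)q(s)a(s)^2ds\to\frac{\theta^{3/2}}3\,\Phi(t,s_*)q(s_*).
\]
\end{lem}

\begin{proof}
Constants here may depend on the fixed parameters, and $o_\BP(1)$ denotes a term which tends to zero in probability. Put $w=\Phi(t,0)^\top v$, $\lambda=\mu/\sqrt b$ and $\zeta_s=w\cdot m_s-\lambda s$. Take $b<1$ so small that $s_*+\sqrt{\theta b}<t$.

\textit{The rule.} Provisionally, sample at $0$, at $s_*$ and at $s_*+\sqrt{\theta b}$, and at no time between the last two. We call this gap the outage. Outside the outage, also sample whenever $\zeta$ has fallen by $b$ from its value at the latest sample. Since $\zeta$ is continuous, this gives finitely many samples in $[0,t]$. Let $\varsigma$ be the minimum of $t$ and the first time at which the provisional $S$ reaches $b-b^2$. The final rule follows the provisional one up to $\varsigma$, samples at $\varsigma$, and continues with period $b^2/T$. It satisfies $S_T\le b$.

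\textit{The gaps in $[0,\varsigma]$.} All increments below are evaluated at $\varsigma$. Call a gap regular if it is ended by the fall of $\zeta$. For a regular gap,
\begin{equation}\label{E:regular}
w\cdot\Delta_km=\lambda\Delta_k-b.
\end{equation}
There are at most three other gaps: the outage, and gaps cut short at $s_*$ and at $\varsigma$. For the latter two, $\lambda\Delta_k\le w\cdot\Delta_km+b$. Every gap has $\Delta_k\le\sqrt b$, and hence $|\Delta_km|\le\cH b^{1/6}$. It follows that
\begin{equation}\label{E:small}
\text{every gap except the outage has length at most }C(\cH+1)b^{2/3}.
\end{equation}
By \eqref{E:regular},
\[
\sum_{\rm reg}\left[\lambda^2\Delta_k^2-(w\cdot\Delta_km)^2\right]=b\sum_{\rm reg}\left(\lambda\Delta_k+w\cdot\Delta_km\right)=O(b\lambda+b\|m\|),
\]
because $\sum_{\rm reg}\Delta_km$ equals $m_\varsigma$ minus at most three increments. Lemma \ref{L:noise} now gives
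\begin{equation}\label{E:budget}
\lambda^2\sum_{\rm reg}\Delta_k^2=w^\top Q_\varsigma w+o_\BP(1)=w^\top\langle m\rangle_\varsigma w+o_\BP(1).
\end{equation}

\textit{The limits.} Since $w^\top\langle m\rangle_\varsigma w\le w^\top\langle m\rangle_tw=\gamma^2$, \eqref{E:small} and \eqref{E:budget} imply $S_\varsigma/b\le\gamma^2/\mu^2+\theta+o_\BP(1)$. But $S_\varsigma/b=1-b$ on $\{\varsigma<t\}$. Hence $\BP(\varsigma=t)\to1$. On $\{\varsigma=t\}$, \eqref{E:regular} and \eqref{E:budget} give
\[
w\cdot J_t=\lambda\sum_{\rm reg}\Delta_k^2+O(b+\cH b^{2/3})=\sqrt b\left(\gamma^2/\mu+o_\BP(1)\right).
\]
On the same event, the integral of $a^2$ over the outage is $(\theta b)^{3/2}/3$. Its integral over the rest of $[0,t]$ is $O((\cH+1)b^{5/3})$ by \eqref{E:small}. The second limit follows from the continuity of $\Phi(t,\cdot)q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:worst}]
By Proposition \ref{P:key} and \eqref{E:SU}, uniformly over $\cP_\delta$,
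\[
\BE\|R-\bar R\|\le C\left(\eps^2+\eps b^{3/4}+b^2+b^{3/2}\omega(\sqrt b)\right)=o\big(\eps\sqrt b+b^{3/2}\big),
\]
where we used $\eps^2/b\to0$. We may therefore replace $R$ by $\bar R$, and Lemma \ref{L:upper} gives the upper bound.

For the lower bound, it suffices to consider sequences along which $\eps/(\eps+b)$ has a limit $\chi\in[0,1]$. Take parameters as in Lemma \ref{L:lower}. Since $\gamma$ is even in $v$, we may choose the sign of $v$ so that $v\cdot\Phi(t,s_*)q(s_*)\ge0$. As $\|\bar R\|\ge\max(v\cdot\bar R_t,0)$, Fatou's lemma gives
\[
\liminf\frac{\sup_{\cP_\delta}\BE\|\bar R\|}{(\eps+b)\sqrt b}\ge\chi\frac{\gamma(t,v)^2}\mu+(1-\chi)\frac{\theta^{3/2}}3\,|v\cdot\Phi(t,s_*)q(s_*)|.
\]
The supremum of $\gamma^2/\mu$ over admissible $\mu$ is $\gamma\sqrt{1-\theta}$. By continuity, the supremum of the right side over all the parameters is then
\[
\max_{t,v,\theta}\left\{\chi\sqrt{1-\theta}\;\gamma(t,v)+\tfrac13(1-\chi)\theta^{3/2}\beta(t,v)\right\}=\lim\frac{\Psi(\eps,b)}{(\eps+b)\sqrt b}.
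\]
This proves the first assertion. The others follow from $\Psi(\eps,b)=\eps^{3/2}\Psi(1,b/\eps)$ and from the choice $\theta=0$, $t=T$.
\end{proof}

\section{Analysis of fluctuations: event-triggered sampling}\label{S:Event}

Throughout this section, the rule is \eqref{E:trigger} and $f(x_0,x_0)\ne0$. By uniqueness for the {\sc ode}, $\dot x$ has no zero in $[0,T]$. Hence $u(t)\triangleq\dot x(t)/\nn(\dot x(t))$ is a $C^1$ curve.

We first check that the times \eqref{E:trigger}, constructed one after another, tend to infinity. Apply the bound $\|X\|_p\le C$ to the rule which stops sampling after $\tau_k$, and let $k\to\infty$. This can be done on any horizon. On the event $\tau_\infty\triangleq\lim\tau_k<\infty$, it shows that the coefficients in \eqref{E:sde} are almost surely bounded on $[0,\tau_\infty)$, so that $Y$ has a limit at $\tau_\infty$. This contradicts $\nn(Y_{\tau_{k+1}}-Y_{\tau_k})\ge\delta\inf h$, so the event is null.

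Put $l_t\triangleq\delta h(Y_t)$. By construction,
\begin{equation}\label{E:reset}
|e_t|+l_t\le C\delta,\qquad\nn(e_{\tau_k-})=l_{\tau_k},\qquad e_{\tau_k}=0\qquad(k\ge1,\ \tau_k<\infty).
\end{equation}
Thus $|f(X_s,Y_{\pi(s)})-\dot x(s)|\le C(|E_s|+\eps|V_s|+\delta)$ by \eqref{E:taylor}. Together with Gronwall's inequality, this gives
\begin{equation}\label{E:rho}
\rho\le C(\delta+\eps\Xi),\qquad dY_t=\left[\dot x(t)+O(\rho+\delta)\right]dt+\eps\,d(N+\eta V)_t.
\end{equation}
For processes $y,y'$, we write $y\approx y'$ if $\|y-y'\|_p\le C(\eps^2+\delta^2)$ for each $p\geq 1$. The key estimate says that, on average, the hold error is halfway to the threshold in the direction of motion.

\begin{pro}\label{P:event}
We have $\displaystyle\int_0^\cdot e_s\,ds\approx\frac\delta2\int_0^\cdot h(x(s))u(s)\,ds$.
\end{pro}

The proof uses two lemmas. Call a scalar or vector function $\varphi(t,e,l)$ on $[0,T]\times\BR^n\times\BR$ \textit{admissible} if it is $C^1$, it is positively homogeneous of degree two in $(e,l)$, and its gradient in $(e,l)$ is Lipschitz in $(e,l)$, uniformly in $t$.

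\begin{lem}\label{L:ito}
For a fixed admissible $\varphi$, as processes in $t$,
\[
\int_0^tD_e\varphi(s,e_s,l_s)\,\dot x(s)\,ds+\sum_{0<\tau_k\le t}\left[\varphi(\tau_k,0,l_{\tau_k})-\varphi(\tau_k,e_{\tau_k-},l_{\tau_k})\right]\approx0.
\]
\end{lem}

\begin{proof}
Between samples, $de=dY$. The process $l$ is continuous. Its drift is $O(\delta(1+\rho+\|X\|^2))$ and its martingale part is $\delta\eps\int\nabla h(Y)\cdot d(N+\eta V)$. The continuous bracket of $(e,l)$ therefore has density $O(\eps^2(1+\|X\|^2))$.

Mollify $\varphi$ in $(e,l)$ and apply It\^o's formula. The mollified functions and their first derivatives converge locally uniformly, and their second derivatives in $(e,l)$ are uniformly bounded. In the limit we obtain It\^o's formula for $\varphi(t,e_t,l_t)$, with a second-order term which is $O(\eps^2(1+\|X\|^2))$.

By homogeneity and \eqref{E:reset}, $\varphi$ and $\partial_t\varphi$ are $O(\delta^2)$ along the path, and the gradient in $(e,l)$ is $O(\delta)$. By \eqref{E:rho}, the expression in the lemma is thus the sum of a martingale with bracket $O(\eps^2\delta^2(1+\|X\|^2))$ and a term which is
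\[
O\left((\eps^2+\delta^2)(1+\|X\|^2)+\delta\rho\right).
\]
The claim follows from {\sc bdg}, \eqref{E:rho} and the moment bounds on $X$ and $\Xi$.
\end{proof}

Let $\nu(t)\triangleq\nabla\nn(u(t))$. Euler's identity gives $\nu\cdot u=\nn(u)=1$. With $\hat e\triangleq e/|e|$ and $\hat u\triangleq u/|u|$, define
\[
\phi(t,e,l)\triangleq\frac{\nn(e)-l}{\nn(\dot x(t))}\left(e-\tfrac12(\nu\cdot e)u\right),\qquad\psi(t,e)\triangleq|e|^2|\hat e-\hat u|^3.
\]
Products of a positive power of $|e|$ with a bounded function of $\hat e$ are set to zero at $e=0$. The function $\phi$ will produce the average of $e$, and $\psi$ will control the error which $\phi$ leaves.

\begin{lem}\label{L:test}
The functions $\phi$ and $\psi$ are admissible, and
\begin{align}
\left|D_e\phi\;\dot x-e+\tfrac12lu\right|&\le C|e|\,|\hat e-\hat u|^3,\label{E:phi}\\
D_e\psi\;\dot x&\le-|\dot x|\,|e|\,|\hat e-\hat u|^3.\label{E:psi}
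\end{align}
\end{lem}

\begin{proof}
A function of $e$ which is homogeneous of degree two and $C^2$ away from the origin has a Lipschitz gradient. This applies to $\psi$ and to the part of $\phi$ containing $\nn(e)$, uniformly in $t$. The remaining part of $\phi$ is bilinear in $(e,l)$. The dependence on $t$ is $C^1$, so both functions are admissible.

Both inequalities are immediate at $e=0$. For $e\ne0$, differentiation shows that $D_e\phi\;\dot x-e+\frac12lu$ equals
\[
\mathsf d(e)\triangleq\left(\nabla\nn(e)\cdot u-1\right)\left(e-\tfrac12(\nu\cdot e)u\right)+\tfrac12\left(\nn(e)-\nu\cdot e\right)u.
\]
This is homogeneous of degree one and is $O(|e|)$. So it suffices to prove \eqref{E:phi} when $\hat e$ is close to $\hat u$. After scaling, we may then write $e=u+z$ with $\nu\cdot z=0$ and $|z|\le C|\hat e-\hat u|$. Put $\kappa=z^\top D^2\nn(u)z$. Since $\nn$ is $C^3$ near the compact set $\{\nn=1\}$,
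\[
\nn(e)=1+\tfrac12\kappa+O(|z|^3),\qquad\nabla\nn(e)\cdot z=\kappa+O(|z|^3).
\]
By Euler's identity, $\nabla\nn(e)\cdot u=\nn(e)-\nabla\nn(e)\cdot z=1-\frac12\kappa+O(|z|^3)$. As $\nu\cdot e=1$, the quadratic terms in $\mathsf d$ cancel:
\[
\mathsf d(e)=-\tfrac12\kappa\left(\tfrac12u+z\right)+\tfrac14\kappa u+O(|z|^3)=O(|z|^3).
\]

For \eqref{E:psi}, let $c=\hat e\cdot\hat u$, so that $\psi=2^{3/2}|e|^2(1-c)^{3/2}$. The derivatives of $|e|$ and $c$ in the direction $\hat u$ are $c$ and $(1-c^2)/|e|$. Therefore
\[
D_e\psi\;\hat u=2^{3/2}|e|(1-c)^{3/2}\left(2c-\tfrac32(1+c)\right)=\frac{c-3}2\,|e|\,|\hat e-\hat u|^3,
\]
and $(c-3)/2\le-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:event}]
Apply Lemma \ref{L:ito} to $\psi$. The integral is nonpositive by \eqref{E:psi}. The sum is nonpositive because $\psi\ge0$ and $\psi(t,0)=0$. Hence each of the two is $\approx0$. Since $|\dot x|$ is bounded below,
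\begin{equation}\label{E:angle}
\int_0^\cdot|e_s|\,|\hat e_s-\hat u(s)|^3\,ds\approx0.
\end{equation}
Now apply Lemma \ref{L:ito} to $\phi$. This function vanishes when $e=0$ and when $\nn(e)=l$, so by \eqref{E:reset} the sum is zero. From \eqref{E:phi} and \eqref{E:angle} we get $\int_0^\cdot(e_s-\frac12l_su(s))\,ds\approx0$. Finally, $l_s=\delta h(x(s))+O(\delta\rho)$, and $\delta\rho\approx0$ by \eqref{E:rho}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:event}]
By Lemma \ref{L:linear}, \eqref{E:reset} and \eqref{E:rho}, we have $r\approx0$ and $\eps N'\approx0$. The same lemma, Proposition \ref{P:event} and \eqref{E:ibp} now give, as processes in $t$,
\[
E_t-\eps G_t\approx\int_0^t\Phi(t,s)H(s)e_s\,ds\approx\frac\delta2\int_0^t\Phi(t,s)H(s)\dot x(s)\frac{h(x(s))}{\nn(\dot x(s))}\,ds=\delta\cD[L]_t.\qedhere
\]
\end{proof}

\section{Examples}\label{S:Examples}

We first apply the results to renewal sampling. Let $\xi_1,\xi_2,\dots$ be positive, i.i.d.\ and $\filt_0$-measurable, hence independent of $(W,V)$. Put $\mu_j\triangleq\BE\xi_1^j$, assume $\mu_1<\infty$, and let $\tau_k=\delta(\xi_1+\dots+\xi_k)$ with $\delta\in(0,1]$. Constants may now depend on the law of $\xi_1$.

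\begin{cor}\label{C:renewal}
For renewal sampling, the following hold.
\begin{enumerate}
\item[(i)] Let $\eps\to0$ and $\delta/\eps\to\cc\in(0,\infty)$. If $\mu_2<\infty$, then $(X-x)/\eps\to G+\cc(\mu_2/\mu_1)\cD[\id]$ uniformly, in probability. If $\mu_2=\infty$ and \eqref{E:ND} holds, then $\|X-x\|/\eps\to\infty$ in probability.
\item[(ii)] If $\mu_4<\infty$, then $\BE\|X-x-\eps G-\delta(\mu_2/\mu_1)\cD[\id]\|\le C(\eps^2+\delta^{3/2})$.
\item[(iii)] Suppose that $\BP(\xi_1>y)\sim y^{-\alpha}$ as $y\to\infty$, with $1<\alpha<2$, and let $\eps=\delta^{2-2/\alpha}\to0$. Then the finite-dimensional distributions of $(X-x)/\eps$ converge to those of $Z^L$, where $L$ is an $\alpha/2$-stable subordinator independent of $G$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $k(t)\triangleq\max\{k:\tau_k\le t\}$. Then $\delta k(t)\to t/\mu_1$ almost surely, and
\begin{equation}\label{E:sandwich}
\delta^2\sum_{i\le k(t)}\xi_i^2\le S_t\le\delta^2\sum_{i\le k(t)+1}\xi_i^2.
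\end{equation}

(i) By the strong law, $S_t/\delta\to t\mu_2/\mu_1$ almost surely for each $t>0$. If $\mu_2<\infty$, monotonicity makes the convergence uniform, and Theorem \ref{T:iff} applies. If $\mu_2=\infty$, use the second part of Theorem \ref{T:mean}.

(ii) The index $k(T)+1$ is a stopping time for $(\xi_i)$, with mean at most $C/\delta$ by the elementary renewal theorem. Wald's identity gives $\BE U\le C\delta^2$. The rule is scheduled, so $\BE\|R\|\le C(\eps^2+\delta^2)$. At $t=\tau_k$, the process $S_t-\delta t\mu_2/\mu_1$ equals the centered random walk $\delta^2\sum_{i\le k}(\xi_i^2-\xi_i\mu_2/\mu_1)$. During the $i$th gap it moves by at most $\delta^2(\xi_i^2+\xi_i\mu_2/\mu_1)$. Use Doob's inequality for the stopped walk, and bound the largest squared movement by the sum of the squared movements. Wald's identities then give
\[
\BE\|S-\delta(\mu_2/\mu_1)\id\|^2\le C\delta^4\,\BE[k(T)+1]\le C\delta^3,
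\]
and the claim follows.

(iii) By the stable limit theorem \cite[XIII.6]{Feller}, $j^{-2/\alpha}\sum_{i\le j}\xi_i^2$ converges in law to a positive $\alpha/2$-stable variable. By independence of increments, $L^\delta_t\triangleq\delta^{2/\alpha}\sum_{i\le t/(\delta\mu_1)}\xi_i^2$ converges in finite-dimensional distributions to a stable subordinator $L$. For $0<\kappa<t$, \eqref{E:sandwich} shows that $L^\delta_{t-\kappa}\le S_t/\eps\le L^\delta_{t+\kappa}$ with probability tending to one. Since $L$ is continuous in probability, $S_t/\eps-L^\delta_t\to0$ in probability. For a nondecreasing integrator, $\cD[\cdot]_t$ differs from its Riemann--Stieltjes sums by at most $C$ times the mesh times the total mass. Hence the finite-dimensional distributions of $\cD[S/\eps]$ converge to those of $\cD[L]$. As $S$ is independent of $G$, \eqref{E:local} and \eqref{E:decomp} finish the proof.
\end{proof}

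For an explicit illustration, take the scalar integrator $dX_t=-X_{\pi(t)}\,dt+\eps\,dW_t$. Here $x(t)=x_0e^{-t}$, $H=1$ and $\Phi(t,s)=e^{-(t-s)}$. For $x_0=1$, Theorems \ref{T:main} and \ref{T:event} give, up to errors of order $\eps^2+\delta^2$,
\[
X_t-e^{-t}-\eps G_t\approx
\begin{cases}
-\frac\delta2\,te^{-t}&\text{for periodic sampling with period $\delta$,}\\[2pt]
-\frac\delta2\,(1-e^{-t})&\text{for send-on-delta sampling with threshold $\delta$.}
\end{cases}
\]
For $x_0=0$ we have $\cD=0$, $q=0$ and $\Gamma_t=(1-e^{-2t})/2$. With $\delta=\cc\eps$ and $\cc>0$, Theorem \ref{T:worst} reads
\[
\sup_{\cP_\delta}\BE\|X-\eps G\|\sim\eps^{3/2}\sqrt{\cc T(1-e^{-2T})/2},
\]
whereas the periodic rule, which belongs to $\cP_\delta$, has error $O(\eps^2)$.

\section{Conclusions}\label{S:Conclusions}

On a finite horizon, the first-order effect of sampling at arbitrary stopping times is determined by the integrated age of the samples. The error order $\eps^{3/2}$, proved in \cite{DP} for a periodic clock, holds for all rules with average age of order $\eps$, and we have computed its worst-case constant. Scheduled rules with gaps of order $\eps$ achieve the order $\eps^2$, as do smooth threshold triggers of size $\eps$ away from equilibrium. We have not treated triggers with corners, such as the maximum norm. Another natural question is the behavior of event-triggered systems on horizons long enough for the state to come within the threshold of an equilibrium, where the direction $u(t)$ no longer governs the sampling.

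\end{document}
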